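\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{A Short Proof of the EM Error Bound for\\
High-Dimensional Markov-Switching VAR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoregressions with hidden regimes are commonly fitted by a penalized EM
algorithm. Li, Safikhani and Shojaie showed that an approximate version of this
algorithm converges geometrically to within statistical error of the true parameter.
The hard part of their proof is a restricted eigenvalue bound that holds uniformly
over the EM weights. We obtain such a bound by truncating the quadratic form and
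applying the Sudakov--Fernique inequality once. No covering numbers, chaining,
sub-Weibull tail bounds or reduction to sparse vectors are needed. This gives a
short, self-contained proof of their theorem, with a smaller failure probability
and a weaker sample size requirement. We also account for two constant factors
omitted in the original calculation.
\end{abstract}

\noindent\textbf{Keywords:} EM Algorithm; Restricted Eigenvalue; Gaussian Comparison.

\section{Introduction}

Many multivariate time series alternate between a few kinds of behavior, at times
that are not recorded. A Markov-switching vector autoregression (VAR) describes such
a series by letting a hidden Markov chain select the autoregressive coefficients. Its
parameters are usually estimated by the EM algorithm, with a lasso penalty when the
dimension is large.

For independent data, \citet{BWY} analyze EM by comparing it with a contracting
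population iteration. \citet{YC} extend this approach to penalized EM, using a
penalty that decreases geometrically to a positive limit. If all iterations use the
same sample, the comparison must be uniform in the current parameter; \citet{WZM}
prove bounds of this kind for mixtures of regressions. For dependent data,
\citet{YBW} study hidden Markov models through posterior probabilities computed on
short windows, and \citet{TKK} use such windows for switching differential equations.

The result considered here is Theorem~3.5 of \citet{LSS}, hereafter LSS, which bounds
the error of every iterate of a windowed, penalized EM algorithm for Markov-switching
VAR models. We know of no proof other than theirs. It rests on a uniform restricted
eigenvalue (RE) lemma. To prove that lemma, LSS discretize the sparse unit vectors,
control two empirical moments by sub-Weibull inequalities, convert the Gaussian width
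of the parameter set into covering numbers, and apply a chaining bound. They then pass
from independent to mixing data, and from sparse to arbitrary vectors.

Two observations remove most of these steps. First, the RE condition is a lower bound,
so the squares in it may be truncated at a constant level. All summands become
bounded, and it is enough to estimate one expectation. Second, Gaussian comparison
bounds this expectation directly by the suprema of two linear processes, one indexed
by the EM parameter and one by the test vector. Both indices range over $\ell_1$-balls,
so H\"older's inequality finishes the argument.

The ingredients are classical. Truncation is used for curvature bounds by \citet{NRWY},
Gaussian comparison for Lipschitz combinations of function classes by \citet{BM}, and
blocking by \citet{Yu}. From LSS we keep the statement and the overall induction, which
follows \citet{YC}. We also keep their use of a gradient bound to make the weights
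Lipschitz, and their cross-ratio estimate for posterior transition matrices, which we
derive in a few lines. No lemma of LSS is assumed.

Section~\ref{sec:em} defines the model and the algorithm. Section~\ref{sec:theory}
gives the assumptions and results, numbered as in LSS, and Section~\ref{sec:disc}
discusses them. Appendices~\ref{app:lem}--\ref{app:thm} contain the proofs, and
Appendix~\ref{app:tools} states the textbook inequalities that we use.

\paragraph{Notation.} We write $Y_u^v=(Y_u,\dots,Y_v)$. For a matrix, $\|\cdot\|_2$ is
the spectral norm. Limits are taken as $T\to\infty$. The dimension and the true
parameter may vary with $T$, whereas the number of regimes $K\ge2$ and the constants in
the assumptions are fixed. The letter $C$ denotes a constant, independent of $T$, $d$
and $\theta$, whose value may change between lines.

\section{EM Algorithm for Markov-Switching VAR Models}\label{sec:em}

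\subsection{The model}

Let $\{Z_t\}$ be a stationary Markov chain on $\{1,\dots,K\}$ with transition
probabilities $p=(p_{ij})$. Let $\{\epsilon_t\}$ be i.i.d.\ $N(0,\Id_d)$ vectors,
independent of the chain. We observe the stationary process
\begin{equation}\label{model}
Y_t=B_{Z_t}^\top Y_{t-1}+\sigma_{Z_t}\epsilon_t .
\end{equation}
Put $\beta_j=\mathrm{vec}(B_j)$ and $\beta=(\beta_1,\dots,\beta_K)$. The parameter
vector is $\theta=(\beta,p,\sigma^2)$; noise levels are measured by their variances, as
in the proof and the simulations of LSS. The true parameter is $\theta^*$, and
$S\neq\emptyset$ is the support of $\beta^*$.

\subsection{The approximate EM algorithm}

A label $\ell$ is either a regime $j$, standing for the event $\{Z_t=j\}$, or a pair
$ij$, standing for $\{Z_{t-1}=i,Z_t=j\}$. With the window $X_t=Y_{t-s}^{t+s}$, the exact
and approximate weights are
\[
w^t_{\ell,\theta}=P_\theta(\ell\mid Y_0^T),\qquad
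m_{\ell,\theta}(X_t)=P_\theta(\ell\mid Z_{t-s}=1,\,X_t).
\]
As in the analysis of LSS, the algorithm uses the full windows $X_1,\dots,X_T$, and
$s=\lceil\log T/(2\log(1/\phi))\rceil$ with $\phi$ from Assumption~\ref{a4}. Thus
$\phi T^{-1/2}\le\phi^s\le T^{-1/2}$.

Given $\theta$, a function $U_t=U(Y_{t-1},Y_t)$ has three weighted averages:
\[
\hat L_\ell U=\frac1T\sum_{t=1}^T m_{\ell,\theta}(X_t)U_t,\qquad
\bar L_\ell U=E[m_{\ell,\theta}(X_t)U_t],\qquad
L_\ell U=\frac1T\sum_{t=1}^T E[w^t_{\ell,\theta}U_t].
\]
Expectations are taken under $\theta^*$, with $\theta$ and $U$ held fixed. Let
$R(\beta_j)=\|Y_t-B_j^\top Y_{t-1}\|_2^2$. For $\cL\in\{\hat L,\bar L,L\}$, define vectors
$G(\cL)$, $\Pi(\cL)$ and $V(\cL,\beta')$ by
\[
G(\cL)_j=\mathrm{vec}\,\cL_j\big[Y_{t-1}(Y_t-B_j^{*\top}Y_{t-1})^\top\big],\qquad
\Pi(\cL)_{ij}=\frac{\cL_{ij}1}{\sum_l\cL_{il}1},\qquad
V(\cL,\beta')_j=\frac{\cL_jR(\beta'_j)}{d\,\cL_j1}.
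\]
Iteration $q$ starts from $\theta=\theta^{(q-1)}$, uses the penalty
$\lambda=\lambda^{(q)}$, and returns $\theta^{(q)}=(\hat\beta,\hat p,\hat\sigma^2)$, where
\begin{equation}\label{update}
\hat\beta\in\arg\min_{\beta'}\Big\{\omega\sum_{j}\hat L_jR(\beta'_j)
+\lambda\|\beta'\|_1\Big\},\qquad
\hat p=\Pi(\hat L),\qquad \hat\sigma^2=V(\hat L,\hat\beta).
\end{equation}
We treat both usual normalizations of the lasso. The value $\omega=1/2$ occurs in the
penalized likelihood of LSS at unit variance, and $\omega=1$ occurs in their lasso
subproblem. The population update $M(\theta)=(M_\beta,M_p,M_\sigma)$ is
\[
M_\beta=\arg\min_{\beta'}\sum_jL_jR(\beta'_j),\qquad M_p=\Pi(L),\qquad
M_\sigma=V(L,M_\beta).
\]
It is well defined under Assumptions~\ref{a3} and~\ref{a5} below.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Stationarity}

\begin{assumption}[Stability]\label{a1}
$\max_j\|B_j^*\|_2\le\tilde c<1$.
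\end{assumption}

\begin{lemma}[Stationary law]\label{l1}
Under Assumption~\ref{a1}, equation \eqref{model} has a unique stationary solution.
Given the whole chain $\{Z_u\}$, the vector $Y_t$ is centered Gaussian with covariance at
most $\nu^2\Id_d$, where $\nu^2=\max_j\sigma_j^{*2}/(1-\tilde c^2)$.
\end{lemma}

\subsection{Analysis of the EM iterates}

Let $\cB$ be the Euclidean ball of radius $r>0$ about $\theta^*$, within the affine space
where the rows of $p$ sum to one. The assumptions presuppose that the transition
probabilities and variances are positive on $\cB$. The first two concern the population
update.

\begin{assumption}[Signal strength]\label{a2}
$\|\partial M(\theta)/\partial\theta\|_2\le\kappa<1$ on $\cB$.
\end{assumption}

\begin{lemma}[Contraction]\label{l2}
Under Assumption~\ref{a2}, $\|M(\theta)-\theta^*\|_2\le\kappa\|\theta-\theta^*\|_2$ on $\cB$.
\end{lemma}

\begin{assumption}[Regime frequencies]\label{a3}
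For some $\iota>0$, we have $L_i1\ge\iota$ and $\sum_jL_{ij}1\ge\iota$ for all $i$ and all
$\theta\in\cB$.
\end{assumption}

The next condition makes the posterior insensitive to data outside the window.

\begin{assumption}[Transition matrix]\label{a4}
For some $\phi\in(0,1)$, all $\theta\in\cB$ and all $i,k$,
\[
\frac12\sum_j\max_{l\ne j}
\frac{|p_{ij}p_{kl}-p_{il}p_{kj}|}{p_{ij}p_{kl}+p_{il}p_{kj}}\le\phi,
\]
and the same holds for the transpose of $p$.
\end{assumption}

\begin{lemma}[Approximation error]\label{l3}
Under Assumptions~\ref{a1} and~\ref{a4}, $|\bar L_\ell U-L_\ell U|\le C\phi^sE|U_t|$ for
every $\theta\in\cB$, every label $\ell$ and every integrable $U$.
\end{lemma}

Three more conditions give curvature of the sample objective.

\begin{assumption}[Eigenvalues]\label{a5}
For all $j$ and $\theta\in\cB$, the eigenvalues of $L_j[Y_{t-1}Y_{t-1}^\top]$ and of
$E[Y_tY_t^\top]$ lie in $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$.
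\end{assumption}

\begin{assumption}[Mixing]\label{a6}
Let $b_{\rm mix}(l)$ be the total variation distance between the joint law of
$(Y_{-\infty}^0,Y_l^\infty)$ and the product of its two marginals. Then
$b_{\rm mix}(l)\le2\exp(-cl^{\gamma_1})$ for some $c,\gamma_1>0$.
\end{assumption}

\begin{assumption}[Gradients of the weights]\label{a7}
Let $\tilde X_1,\tilde X_2,\dots$ be independent copies of $X_t$. For some $\tilde C>0$
and $a\in(0,1)$,
\[
P\bigg(\max_j\sup_{\theta\in\cB}
\Big[\frac1N\sum_{i=1}^N\|\nabla_\theta m_{j,\theta}(\tilde X_i)\|_2^4\Big]^{1/2}
>\frac{N^a}{\tilde C|S|\log(Kd)}\bigg)\le\tilde u(N,d),
\]
where $\tilde u(\lfloor T/(c'\log T)\rfloor,d)\log T\to0$ for every constant $c'>0$.
\end{assumption}

The sample size must also be large relative to the sparsity. We require
\begin{equation}\label{size}
|S|\log(2d)\,(\log T)^{1+1/\gamma_1}=o(T).
\end{equation}
This is weaker than what ``sufficiently large $T$'' means in LSS, whose application of
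the RE lemma (Step I-I of their proof) needs $50|S|\log d\le T^{1/5}$. Define
\begin{gather*}
\Theta_\beta=\big\{\beta:\|\beta-\beta^*\|_2\le r,\
\|(\beta-\beta^*)_{S^c}\|_1\le4\sqrt{|S|}\,\|\beta-\beta^*\|_2\big\},\\
\Theta=\{\theta\in\cB:\beta\in\Theta_\beta\}.
\end{gather*}

\begin{lemma}[Restricted eigenvalue]\label{l4}
Suppose that Assumptions~\ref{a1} and \ref{a3}--\ref{a7} and condition \eqref{size} hold,
and fix $\mu>0$. For large $T$, with probability at least $1-1/T$,
\[
\hat L_j(v^\top Y_{t-1})^2\ \ge\ L_j(v^\top Y_{t-1})^2
-\mu\big(\|v\|_2^2+\|v\|_1^2/|S|\big)
\]
simultaneously for all $j$, $\theta\in\Theta$ and $v\in\mathbb R^d$.
\end{lemma}

The last assumption defines the statistical errors.

\begin{assumption}[Deviation bounds]\label{a8}
With probability at least $1-\delta_1$, where $\delta_1\to0$, the following hold for all
$\theta\in\Theta$ and $\beta'\in\Theta_\beta$:
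\[
\|G(\hat L)-G(\bar L)\|_\infty\le\Delta,\quad
\|\Pi(\hat L)-\Pi(\bar L)\|_\infty\le\Delta_p,\quad
\|V(\hat L,\beta')-V(\bar L,\beta')\|_\infty\le\Delta_\sigma .
\]
\end{assumption}

Let $D_\beta$ stack the differences $\beta_l^*-\beta_j^*$ over all $l\ne j$, and set
\begin{gather*}
\alpha=\frac{\rho_{\min}}3,\qquad
\eta=\max\bigg\{\sqrt{\Big(\frac{2\rho_{\max}}\alpha\Big)^2
+2K\Big(\frac{2\rho_{\max}r}d\Big)^2},\ \sqrt2\bigg\},\\
A=1+\frac{8.2\sqrt K\,\bar\rho\,\eta\kappa r}{d},\qquad \tau=4\kappa\eta A .
\end{gather*}
Here $\bar\rho>0$ is any constant such that, for large $T$,
\begin{equation}\label{rhobar}
d\ge\rho_{\min}r/\iota\qquad\text{or}\qquad\rho_{\min}\le20\,\iota\,\bar\rho .
\end{equation}
In particular, the value $\bar\rho=\rho_{\max}$ printed in LSS is allowed whenever
$d\to\infty$, and $\bar\rho=\rho_{\max}/\iota$ is always allowed.

\begin{theorem}[Estimation error]\label{main}
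Suppose that Assumptions~\ref{a1}--\ref{a8} and condition \eqref{size} hold, that
$\max\{\sqrt{|S|}\Delta,\Delta_p,\Delta_\sigma\}\to0$, and that $\tau<1$. There are
constants $C_1,C_2,C_3$ with the following property. Put
\begin{align*}
\lambda_0=\max\Big\{&4\omega(\Delta+C_1\phi^s),\\
&\frac{\alpha}{\sqrt{|S|}}\Big(\frac6\alpha\phi^s\rho_{\max}\sqrt{K-1}\,\|D_\beta\|_2
+K\Delta_p+C_2\phi^s+\sqrt K\Delta_\sigma+C_3\phi^s\Big)\Big\},
\end{align*}
and run \eqref{update} from $\theta^{(0)}\in\Theta$ with
\[
\lambda^{(q)}=\tau^q\frac{\alpha}{4A\sqrt{|S|}}\|\theta^{(0)}-\theta^*\|_2
+\frac{1-\tau^q}{1-\tau}\lambda_0 .
\]
For large $T$, with probability at least $1-(1/T+\delta_1)$,
\[
\|\theta^{(q)}-\theta^*\|_2\le A\,\frac{4\lambda^{(q)}\sqrt{|S|}}{\alpha}
\qquad\text{for all $q\ge1$ and all $\theta^{(0)}\in\Theta$.}
\]
\end{theorem}

With $\omega=1/2$ and $\bar\rho=\rho_{\max}$, the penalty, the rate $\tau$ and the error
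bound are exactly those printed in LSS. Their failure probability is $\delta+\delta_1$
with $\delta\ge2T^{-1/2}$, so ours is smaller.

We carry $\omega$ and $\bar\rho$ because two factors are lost in Appendix~D of LSS. Their
Step I-I uses $\omega=1$ and writes the linear term as twice a sum of three terms, but
then bounds it without the factor $2$. The printed threshold $2\Delta$ therefore belongs
to $\omega=1/2$, and becomes $4\Delta$ for $\omega=1$. Their Step I-III bounds $1/L_j1$ by
$1/\iota$ and then omits this factor; restoring it gives $\bar\rho=\rho_{\max}/\iota$.
Restoring these factors in their argument would also enlarge $\eta$. Our proof works for
any $\eta\ge2\rho_{\max}/\alpha$, so it covers that version too. We do not claim the
threshold $2\Delta$ for $\omega=1$, or the value $\bar\rho=\rho_{\max}$ when
\eqref{rhobar} fails. The original argument does not establish these either.

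\section{Discussion}\label{sec:disc}

The rate in Theorem~\ref{main} is set by Assumption~\ref{a8}. The curvature of the
objective is needed only from below and only to constant accuracy, which is why a
constant truncation level suffices. The truncation also removes the heavy-tailed
empirical moments that lead to the exponent $1/5$ in LSS, so $|S|\log d$ may now be as
large as $T$ up to logarithmic factors. Finally, Assumption~\ref{a7} enters only through
an expectation of a bounded variable. Hence $\tilde u$ does not appear in the failure
probability, and $\tilde u\to0$ would be enough.

\begin{thebibliography}{99}
\bibitem[Balakrishnan et~al.(2017)]{BWY} S.~Balakrishnan, M.~J. Wainwright and B.~Yu.
Statistical guarantees for the EM algorithm: From population to sample-based analysis.
\emph{Ann. Statist.} 45, 2017.
\bibitem[Bartlett and Mendelson(2002)]{BM} P.~L. Bartlett and S.~Mendelson. Rademacher
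and Gaussian complexities: Risk bounds and structural results.
\emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Li et~al.(2022)]{LSS} X.~Li, A.~Safikhani and A.~Shojaie. Estimation of
high-dimensional Markov-switching VAR models with an approximate EM algorithm.
arXiv:2210.07456, 2022. We refer to the revised version, with smoothed weights and
regime-specific variances.
\bibitem[Negahban et~al.(2012)]{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright and
B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers. \emph{Statist. Sci.} 27, 2012; see also the 2010 preprint.
\bibitem[Tsai et~al.(2025)]{TKK} K.~Tsai, M.~Kolar and S.~Koyejo. High-dimensional
Markov-switching ordinary differential processes. arXiv:2501.00087, 2025; revised 2026.
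\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem[Wang et~al.(2023)]{WZM} N.~Wang, X.~Zhang and Q.~Mai. Statistical analysis for a
penalized EM algorithm in high-dimensional mixture linear regression model.
arXiv:2307.11405, 2023.
\bibitem[Yang et~al.(2017)]{YBW} F.~Yang, S.~Balakrishnan and M.~J. Wainwright.
Statistical and computational guarantees for the Baum--Welch algorithm.
\emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem[Yi and Caramanis(2015)]{YC} X.~Yi and C.~Caramanis. Regularized EM algorithms: A
unified framework and statistical guarantees. arXiv:1511.08551, 2015.
\bibitem[Yu(1994)]{Yu} B.~Yu. Rates of convergence for empirical processes of stationary
mixing sequences. \emph{Ann. Probab.} 22, 1994.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemmas~\ref{l1}--\ref{l3}}\label{app:lem}

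\begin{proof}[Proof of Lemma~\ref{l1}]
Iterating \eqref{model} $l$ times leaves a remainder of norm at most
$\tilde c^{\,l}\|Y_{t-l}\|_2$. Any stationary solution must therefore be
\[
Y_t=\sum_{l\ge0}B_{Z_t}^{*\top}\cdots B_{Z_{t-l+1}}^{*\top}\,
\sigma^*_{Z_{t-l}}\epsilon_{t-l}.
\]
Given the chain, the summands are independent centered Gaussian vectors with covariances
at most $\tilde c^{\,2l}\max_j\sigma_j^{*2}\,\Id_d$. So the series converges, solves
\eqref{model}, and has the stated conditional law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
At $\theta=\theta^*$, the tower property gives $L_\ell U=E[I_\ell U_t]$, where $I_\ell$ is
the indicator of the event $\ell$. Hence $\Pi(L)=p^*$ and
\[
L_jR(\beta_j)=E\big[I_j\|(B_j-B_j^*)^\top Y_{t-1}\|_2^2\big]+d\sigma_j^{*2}L_j1 .
\]
Thus $M(\theta^*)=\theta^*$, and the mean value inequality on the convex set $\cB$ applies.
\end{proof}

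The same identity shows that $P(Z_t=j)\ge\iota$ under Assumption~\ref{a3}. With
Assumption~\ref{a5} we get $\iota\sigma_j^{*2}\le E\sigma_{Z_t}^{*2}\le\rho_{\max}$, so
$\nu\le C$.

\begin{proof}[Proof of Lemma~\ref{l3}]
Fix $\theta$, the observations, and $t$ with $s\le t\le T-s$. Let $\varphi_u(j)>0$ be the
density of $Y_u$ given $Y_{u-1}$ in regime $j$. By Bayes' rule, both weights are
probabilities of the event $\ell$ under laws of the form
\[
Q(z_{t-s}^{t+s})\ \propto\ f(z_{t-s})
\Big[\prod_{u=t-s+1}^{t+s}p_{z_{u-1}z_u}\varphi_u(z_u)\Big]g(z_{t+s}),
\]
with $f\ge0$ nonzero and $g>0$. For $m$, take $f=I\{\cdot=1\}$ and $g=1$. For $w$, the
functions $f$ and $g$ result from summing out the states before and after the window.

Read forwards, $Q$ is a Markov chain whose transition matrices do not involve $f$. In each
matrix, row $i$ is proportional to $(p_{ij}c_j)_j$, with a vector $c\ge0$ common to all
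rows. If $y$ and $y'$ are rows $i$ and $k$, then
\[
|y_j-y'_j|\le\sum_{l\ne j}|y_jy'_l-y_ly'_j|
=\sum_{l\ne j}\frac{|p_{ij}p_{kl}-p_{il}p_{kj}|}{p_{ij}p_{kl}+p_{il}p_{kj}}
\,(y_jy'_l+y_ly'_j).
\]
Since $\sum_{l\ne j}(y_jy'_l+y_ly'_j)\le1$, Assumption~\ref{a4} puts the two rows within
$\phi$ in total variation. Each step therefore contracts total variation by $\phi$, and
changing $f$ moves the law of $(Z_{t-1},Z_t)$ by at most $\phi^{s-1}$. Reading $Q$
backwards replaces $p$ by its transpose, and shows that changing $g$ moves this law by at
most $\phi^s$.

Thus $|m_{\ell,\theta}(X_t)-w^t_{\ell,\theta}|\le2\phi^{s-1}$. For the other values of $t$,
of which there are at most $2s$, the difference is at most $1$. It follows that
$|\bar L_\ell U-L_\ell U|\le(2\phi^{s-1}+2s/T)E|U_t|$, and $s/T\le C\phi^s$.
\end{proof}

\section{Proof of Lemma~\ref{l4}}\label{app:re}

Fix $j$. By homogeneity, it suffices to show that
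$(L_j-\hat L_j)(v^\top Y_{t-1})^2\le\mu$ for $\theta\in\Theta$, $\|v\|_2\le1$ and
$\|v\|_1\le\sqrt{|S|}$. Unmarked suprema below run over these pairs $(\theta,v)$.

\medskip\noindent\textbf{Step I: truncation.}
Choose a constant $H$ with $3\nu^4/H^2\le\mu/4$, and let
\[
f_{\theta,v}(X_t)=m_{j,\theta}(X_t)\min\{(v^\top Y_{t-1})^2,H^2\}\in[0,H^2].
\]
By Lemma~\ref{l1}, truncation lowers the mean by at most
$E(v^\top Y_{t-1})^4/H^2\le\mu/4$. By Lemma~\ref{l3}, replacing $L_j$ by $\bar L_j$ costs at
most $C\phi^s\le\mu/4$ for large $T$. Truncation can only lower the sample average. It
therefore remains to prove
\begin{equation}\label{goal}
\sup\Big\{Ef_{\theta,v}-\frac1T\sum_{t=1}^Tf_{\theta,v}(X_t)\Big\}\le\frac\mu2 .
\end{equation}

\medskip\noindent\textbf{Step II: Gaussian comparison.}
Let $k=2s+\lceil(\log T)^{1+1/\gamma_1}\rceil$, and let $n$ be $\lfloor T/k\rfloor$ or
$\lceil T/k\rceil$. For independent windows $\tilde X_i$, put
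\[
F=\sup\Big\{Ef_{\theta,v}-\frac1n\sum_{i=1}^nf_{\theta,v}(\tilde X_i)\Big\}.
\]
We claim that $EF\to0$. Apply Assumption~\ref{a7} with $N=\lfloor T/\log T\rfloor$, which
exceeds $n$ for large $T$. By the Cauchy--Schwarz inequality, the event
\[
\mathcal E=\Big\{\sup_{\theta\in\cB}\sum_{i=1}^n
\|\nabla_\theta m_{j,\theta}(\tilde X_i)\|_2^2\le\Lambda^2\Big\},\qquad
\Lambda^2=\frac{T^{1+a}}{\tilde C|S|\log(Kd)},
\]
has probability tending to one. On $\mathcal E$, the map
$\theta\mapsto(m_{j,\theta}(\tilde X_i))_{i\le n}$ is $\Lambda$-Lipschitz on $\cB$ in the
Euclidean norms. The map $y\mapsto\min\{y^2,H^2\}$ is $2H$-Lipschitz. Writing $\tilde Y_i$
for the copy of $Y_{t-1}$ in $\tilde X_i$, we obtain on $\mathcal E$
\[
\sum_{i=1}^n\big(f_{\theta,v}-f_{\theta',v'}\big)^2(\tilde X_i)
\le2H^4\Lambda^2\|\theta-\theta'\|_2^2+8H^2\sum_{i=1}^n\big((v-v')^\top\tilde Y_i\big)^2 .
\]
Let $g$ and $g'$ be standard Gaussian vectors, independent of each other and of the
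windows. Given the windows, the two sides of this inequality are the mean squared
increments of the Gaussian processes
\[
\sum_ig_if_{\theta,v}(\tilde X_i)\qquad\text{and}\qquad
\sqrt2H^2\Lambda\,\langle g',\theta-\theta^*\rangle
+\sqrt8H\,\Big\langle\sum_ig_i\tilde Y_i,\,v\Big\rangle .
\]
By Lemma~\ref{tools}(b), the second has the larger expected supremum on $\mathcal E$. Off
$\mathcal E$, the expected supremum of the first is at most $nH^2$.

On $\Theta$ we have $\|\theta-\theta^*\|_1\le5r\sqrt{|S|}+r\sqrt{K^2+K}\le C\sqrt{|S|}$.
Lemma~\ref{tools}(a) and H\"older's inequality now give
\[
EF\le\frac{C\sqrt{|S|}}n\Big(\Lambda\,E\|g'\|_\infty
+E\Big\|\sum_ig_i\tilde Y_i\Big\|_\infty\Big)+CP(\mathcal E^c).
\]
The vector $g'$ has $Kd^2+K^2+K$ coordinates. Given $g$ and the hidden chains of the $n$
copies, Lemma~\ref{l1} shows that the coordinates of $\sum_ig_i\tilde Y_i$ are centered
Gaussian with variance at most $\nu^2\|g\|_2^2$. By Lemma~\ref{tools}(c) and
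$E\|g\|_2\le\sqrt n$,
\[
EF\le C\bigg(\frac{T^{(1+a)/2}}n+\sqrt{\frac{|S|\log(2d)}n}+P(\mathcal E^c)\bigg).
\]
This tends to zero, because $a<1$, $k\le C(\log T)^{1+1/\gamma_1}$, and \eqref{size} holds.

\medskip\noindent\textbf{Step III: return to the time series.}
Changing one window changes $F$ by at most $H^2/n$. Once $EF\le\mu/4$,
Lemma~\ref{tools}(d) gives $P(F>\mu/2)\le\exp\{-n\mu^2/(8H^4)\}$.

Split $\{1,\dots,T\}$ into its $k$ residue classes modulo $k$. Successive windows in a
class are a time $k-2s$ apart. Applying the definition of $b_{\rm mix}$ one window at a
time, the joint law of the $n$ windows in a class is within $n\,b_{\rm mix}(k-2s)$ of the
product law in total variation. The average in \eqref{goal} is a convex combination of the
$k$ class averages. Hence the probability that \eqref{goal} fails for some $j$ is at most
\[
Kk\exp\Big\{-\frac{\lfloor T/k\rfloor\mu^2}{8H^4}\Big\}
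+2KT\exp\{-c(\log T)^{1+\gamma_1}\},
\]
which is below $1/T$ for large $T$. \qed

\section{Proof of Theorem~\ref{main}}\label{app:thm}

We work on the intersection of the event in Assumption~\ref{a8} and the event in
Lemma~\ref{l4} with $\mu=\rho_{\min}/78$. It has probability at least $1-(1/T+\delta_1)$,
and the rest of the argument is deterministic.

\medskip\noindent\textbf{Step I: comparison with the exact weights.}
The entries of $G$, $\Pi$ and $V$ are built from weighted averages of three kinds of
function: an entry of $Y_{t-1}(Y_t-B_j^{*\top}Y_{t-1})^\top$, the constant $1$, and
$R(\beta'_j)/d$ with $\beta'\in\Theta_\beta$. By Assumptions~\ref{a1} and~\ref{a5}, their
absolute means are at most $2\rho_{\max}$, $1$ and $2\rho_{\max}\{1+(1+r)^2\}$. So
Lemma~\ref{l3} shows that passing from $L$ to $\bar L$ changes each such average by at most
$C\phi^s$. The denominators are at least $\iota$ for $L$, and hence at least $\iota/2$ for
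$\bar L$ when $T$ is large. With Assumption~\ref{a8}, this gives constants $C_1,C_2,C_3$
such that, for all $\theta\in\Theta$ and $\beta'\in\Theta_\beta$,
\begin{align}
\|G(\hat L)-G(L)\|_\infty&\le\xi:=\Delta+C_1\phi^s,\label{devG}\\
\|\Pi(\hat L)-\Pi(L)\|_2+\|V(\hat L,\beta')-V(L,\beta')\|_2
&\le K\Delta_p+C_2\phi^s+\sqrt K\Delta_\sigma+C_3\phi^s\le b,\label{devV}
\end{align}
where $b=\lambda_0\sqrt{|S|}/\alpha$.

\medskip\noindent\textbf{Step II: one iteration.}
Let $\theta\in\Theta$, $e=\|\theta-\theta^*\|_2$ and $x=\lambda\sqrt{|S|}/\alpha$. We show
that if $b+\eta\kappa e\le x\le r$, then the update $\hat\theta$ in \eqref{update} satisfies
\begin{equation}\label{step}
\hat\beta\in\Theta_\beta,\qquad
\|\hat\theta-\theta^*\|_2\le\Big(2+\frac{3\rho_{\min}x}{2d\iota}\Big)x .
\end{equation}

Put $h=\hat\beta-\beta^*$, $u=M_\beta-\beta^*$ and $\lambda'=\lambda/(2\omega)\le\lambda$.
Let $\Sigma$ be the block diagonal matrix with blocks
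$\Id_d\otimes L_j[Y_{t-1}Y_{t-1}^\top]$, and define $\hat\Sigma$ in the same way from
$\hat L$. The optimality conditions for $M_\beta$ and $\hat\beta$ are
\[
\Sigma u=G(L),\qquad \hat\Sigma h=G(\hat L)-\lambda'z,
\]
where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. In particular,
$z^\top h\ge\|h_{S^c}\|_1-\|h_S\|_1$. By Lemma~\ref{l2}, $\eta\ge2\rho_{\max}/\alpha$ and
$\lambda_0\ge4\omega\xi$,
\[
\|G(L)\|_2\le\rho_{\max}\kappa e\le\frac{\alpha(x-b)}2
=\frac{\lambda-\lambda_0}2\sqrt{|S|}\le(\lambda'-2\xi)\sqrt{|S|}.
\]
This also shows that $\xi\le\lambda'/2$. Using \eqref{devG} and
$\|h_S\|_1\le\sqrt{|S|}\|h\|_2$, we get
\begin{align}
0\le h^\top\hat\Sigma h
&\le\xi\|h\|_1+(\lambda'-2\xi)\sqrt{|S|}\,\|h\|_2+\lambda'(\|h_S\|_1-\|h_{S^c}\|_1)\notag\\
&\le2\lambda'\sqrt{|S|}\,\|h\|_2-\tfrac12\lambda'\|h_{S^c}\|_1.\label{basic}
\end{align}
Hence $\|h_{S^c}\|_1\le4\sqrt{|S|}\|h\|_2$ and $\|h\|_1^2\le25|S|\|h\|_2^2$.

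Now sum Lemma~\ref{l4} over the $Kd$ columns of the matrices $\hat B_j-B_j^*$. Their
squared $\ell_1$-norms add up to at most $\|h\|_1^2$, so
\[
h^\top\hat\Sigma h\ge h^\top\Sigma h-26\mu\|h\|_2^2\ge\tfrac23h^\top\Sigma h .
\]
With \eqref{basic}, this gives
$\rho_{\min}\|h\|_2^2\le h^\top\Sigma h\le3\lambda\sqrt{|S|}\|h\|_2=\rho_{\min}x\|h\|_2$.
Therefore
\[
\|h\|_2\le x\le r,\qquad h^\top\Sigma h\le\rho_{\min}x^2,\qquad\hat\beta\in\Theta_\beta .
\]

Since $\|u\|_2\le\kappa e\le x/\eta$ and $\eta\ge6\rho_{\max}/\rho_{\min}$, we also have
$u^\top\Sigma u\le\rho_{\min}x^2/36$. Expanding each quadratic $L_jR(\cdot)$ about its
minimizer yields
\[
\|V(L,\hat\beta)-M_\sigma\|_2\le\frac{(h-u)^\top\Sigma(h-u)}{d\iota}
\le\Big(\frac76\Big)^2\frac{\rho_{\min}x^2}{d\iota}\le\frac{3\rho_{\min}x^2}{2d\iota}.
\]
Finally, by \eqref{devV} with $\beta'=\hat\beta$ and by Lemma~\ref{l2},
\begin{align*}
\|\hat\theta-\theta^*\|_2
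&\le\|h\|_2+\|\hat p-M_p\|_2+\|\hat\sigma^2-M_\sigma\|_2+\|M(\theta)-\theta^*\|_2\\
&\le x+b+\frac{3\rho_{\min}x^2}{2d\iota}+\kappa e .
\end{align*}
As $b+\kappa e\le x$, this proves \eqref{step}.

\medskip\noindent\textbf{Step III: induction.}
Write $e_q=\|\theta^{(q)}-\theta^*\|_2$, $x_0=e_0/(4A)$ and
$x_q=\lambda^{(q)}\sqrt{|S|}/\alpha$ for $q\ge1$. Then
\[
x_q=\tau x_{q-1}+b=\tau^qx_0+(1-\tau^q)\frac b{1-\tau}.
\]
The entries of $\beta^*$ lie in $[-1,1]$, so $\|D_\beta\|_2\le C\sqrt{|S|}$. Also
$\sqrt{|S|}\phi^s\to0$ by \eqref{size}. With the hypothesis on $\Delta,\Delta_p,\Delta_\sigma$,
this gives $b\to0$. Both $A$ and $\tau$ are nonincreasing in $d$, so $A$ is bounded and
$\tau$ stays away from $1$. For large $T$, uniformly in $q\ge1$, we therefore have
\[
4Ax_q\le\tau^qr+(1-\tau^q)r=r,\qquad x_q\le\eta\kappa r+o(1).
\]
Consider the quantity $3\rho_{\min}x_q/(2d\iota)$. Under the first alternative in
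\eqref{rhobar}, it is at most $3/8+o(1)$, because $\eta\kappa<1/4$. Under the second, it is
at most $30\bar\rho\eta\kappa r/d+o(1)\le4(A-1)+o(1)$. In both cases, for large $T$, the
factor in parentheses in \eqref{step} is at most $4A$ when $x=x_q$.

Suppose that $\theta^{(q-1)}\in\Theta$ and $e_{q-1}\le4Ax_{q-1}$, as is true for $q=1$. Then
\[
b+\eta\kappa e_{q-1}\le b+\tau x_{q-1}=x_q\le r,
\]
so Step II applies. It gives $\beta^{(q)}\in\Theta_\beta$ and $e_q\le4Ax_q\le r$, and hence
$\theta^{(q)}\in\Theta$. By induction, $e_q\le4Ax_q$ for every $q$, which is the
theorem. \qed

\section{Useful lemmas}\label{app:tools}

All suprema above are suprema of continuous functions on compact sets, so they may be
taken over countable subsets.

\begin{lemma}\label{tools}
Let $\tilde X_1,\dots,\tilde X_n$ be i.i.d., and let $g_1,\dots,g_n$ be i.i.d.\ standard
Gaussian variables independent of them.
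\begin{itemize}
\item[(a)] (Symmetrization.) For a countable, uniformly bounded class of functions $f$,
\[
E\sup_f\Big\{Ef-\frac1n\sum_if(\tilde X_i)\Big\}
\le\frac{\sqrt{2\pi}}n\,E\sup_f\sum_ig_if(\tilde X_i).
\]
\item[(b)] (Sudakov--Fernique.) Let $W$ and $W'$ be centered Gaussian processes on a
countable set, with $E(W_x-W_y)^2\le E(W'_x-W'_y)^2$ for all $x,y$. Then
$E\sup W\le E\sup W'$.
\item[(c)] (Gaussian maxima.) If $W_1,\dots,W_D$ are centered Gaussian variables with
variances at most $\varsigma^2$, then $E\max_i|W_i|\le\varsigma\sqrt{2\log(2D)}$.
\item[(d)] (Bounded differences.) If changing one argument changes
$F=F(\tilde X_1,\dots,\tilde X_n)$ by at most $c$, then
$P(F\ge EF+y)\le\exp\{-2y^2/(nc^2)\}$ for $y>0$.
\end{itemize}
\end{lemma}

Part (a) is the usual Rademacher symmetrization, with constant $2$, followed by Jensen's
inequality and $E|g_i|=\sqrt{2/\pi}$; see \citet[Chapter~11]{BLM}. Part (b) is
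Theorem~7.2.11 of \citet{Ver}. Parts (c) and (d) are in Section~2.5 and Theorem~6.2 of
\citet{BLM}.

\end{document}
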